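# A SPEED LIMIT FOR SPIKE RECOVERY FROM A BLIND SEED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the spiked Wigner model with a sign-valued spike of strength $\beta>1$, power iteration raises the $n^{-1/2}$ overlap of a random seed to a constant in $O(\log n)$ steps. We show that several standard discrete ascent methods cannot do this at any fixed $\beta$, however large. The cause is a speed limit. Consider any adaptive algorithm with $T$ matrix–vector products and unlimited computation. With high probability, once its queries have changed $Fn$ coordinates in total, their overlap is at most $\sqrt{(T+\log n)/n}\,\exp\{C\beta^2\log^2(e\beta)(1+F)\}$. Recovery with $n^{1-\varepsilon}$ products therefore costs order $n\log n$ coordinate changes, and ascent methods cannot afford them quickly. From a blind seed, the projected power method, which is undamped naive mean field at infinite gain, needs $(\log n)^{2-o(1)}$ steps. The Gibbs sampler at inverse temperature between $\log n$ and $n^{1/4}$ needs $(\log n)^{3-o(1)}$ sweeps. A method that gains a fixed amount per changed coordinate fails for any $o(n)$ steps. This covers sufficiently damped naive mean field in fixed-precision arithmetic, including at the Bayes gain. Greedy local search with a slightly randomized choice of move and any fixed tolerance fails outright: it halts at an approximate local maximum with vanishing overlap. We do not decide the finite-gain mean-field iteration in exact arithmetic.

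## 1 INTRODUCTION

Guarantees for iterative estimators of a discrete signal usually start from a spectral estimate. From such a start, naive mean field and the projected power method contract to a sharp error (Zhang & Zhou, 2020; Chen & Candès, 2018; Gao & Zhang, 2022). It is natural to expect that a strong enough signal makes the spectral step unnecessary. A random seed has overlap of order $n^{-1/2}$, and the first update of these methods multiplies it by a factor proportional to the signal strength.

Anonymous (2026) examines this situation for the damped naive mean-field map

$$v_{t+1}=(1-\alpha)v_t+\alpha\tanh(\lambda Av_t)\tag{1}$$

on a spiked Wigner matrix $A$, with gain $\lambda$ and Bayes gain $\lambda=\beta$. That paper computes the first two updates exactly and follows the spectral measure of the residual. It observes that blind runs trail approximate message passing (AMP), and it leaves escape from an $n^{-1/2}$ overlap open.

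Table 1: Results for a blind seed and any fixed $\beta\ge1$. Each holds with high probability.

| Dynamics | Restriction | The overlap is $o(1)$ |
|---|---|---|
| any algorithm (Thm. 1) | $n^{1-\varepsilon}$ products | during the first $c_{\beta,\varepsilon}\,n\log n$ coordinate changes |
| strict ascent (Thm. 2) | fixed gain per changed coordinate | for any $o(n)$ steps |
| equation 1 with rounding (Cor. 1) | fixed mesh, $\lambda\ge1$, $\alpha\le1/(8\lambda)$ | for any $o(n)$ steps |
| projected power method (Thm. 3) | none | for $(\log n)^{2-\varepsilon}$ steps |
| randomized greedy search (Cor. 2) | fixed tolerance, $\log^3n\le\lambda\le n^{1/4}$ | for the whole run |
| Gibbs sampler (Thm. 5) | $\log n\le\lambda\le n^{1/4}$ | for $(\log n)^{3-\varepsilon}$ sweeps |

**The question.** We ask which statistic of a trajectory limits its growth in overlap, and whether a large constant $\beta$ can overcome that limit. The statistic we use is the *turnover*, the number of coordinate changes per coordinate. Amplification requires new directions whose spectral measure in the noise eigenbasis has mean at least of order $1/\beta$. Directions supported on few coordinates have a smaller mean, even when the coordinates are chosen adaptively. An iteration that is settling into a local maximum of the noise therefore stops amplifying the signal.

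**Contributions.** Table 1 lists the results with their restrictions.

1. **A speed limit (Section 3).** Theorem 1 bounds the overlap by an exponential of the turnover. It assumes no smoothness, stability or mean-field limit. Its rate is sharp up to a factor $\log^2(e\beta)$.
2. **Strict ascent stalls (Sections 4 and 6).** A method that gains a fixed amount per changed coordinate has bounded turnover until it recovers. For randomized greedy search with a fixed tolerance, this proves failure at termination. The failure persists until $\beta$ is within a $\log\log n$ factor of the exact-recovery threshold $\sqrt{2\log n}$ (Bandeira, 2018).
3. **Ascent without a tolerance is slow (Sections 5 and 6).** Lemma 4 shows that the states an algorithm can reach have few near-ties. Most moves then gain energy, which gives superlogarithmic lower bounds for the projected power method and the cold Gibbs sampler.

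**Related work.** *Escape from a random start*: Li et al. (2023) prove logarithmic-time escape for AMP near the spectral threshold, and arXiv:2612.23526 follows Langevin dynamics through weak recovery. Liu et al. (2024) prove recovery by a high-temperature Gibbs sampler at large constant $\beta$; see also Rajaraman & Wu (2025). Our dynamical results concern low temperature. *Obstructions to local methods*: Ben Arous et al. (2020) and Chen et al. (2023) prove lower bounds for tensor PCA and planted clique. Sarao Mannelli et al. (2020) predict that glassy states delay Langevin dynamics in a matrix–tensor model. Dynamical mean-field theory (Gardner et al., 1987; Dandi et al., 2026) describes a bounded number of steps, during which a blind overlap is invisible. We know of no earlier failure theorem for these methods at arbitrarily large constant $\beta$ in the matrix model. *Query lower bounds*: the closest work is Simchowitz et al. (2018), from which we take the idea of controlling the query span by a likelihood ratio. Their bound loses a factor $\beta^{O(1)}$ per product and so ends after $O(\log n)$ products. Ours loses that factor per block of sparse products, however long the block is. *Near-ties*: Lemma 4(b) is a finite-$n$ form of the pseudogap predicted for spin glasses (Palmer & Pond, 1979). Its counting step resembles the conditional overlap-gap argument of Huang & Sellke (2025).

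## 2 SETUP

Let $x$ be uniform on $\{-1,+1\}^n$ and put $\hat x=x/\sqrt n$. Let $W$ be an independent GOE matrix, with variance $1/n$ off the diagonal and $2/n$ on it. The observed matrix is

$$A=\beta\hat x\hat x^\top+W,$$

where $\beta\ge1$ may depend on $n$. Write $m(v)=x^\top v/n$ and $\Gamma=\beta^2\log^2(e\beta)$.

The seed $v_0$ is a sign vector. The products $x_iv_{0,i}$ are i.i.d. with mean $\delta\in[0,1]$ and independent of $(x,W)$. The seed is *blind* if $\delta=0$. The letters $c,C$ denote absolute constants, and "w.h.p." means with probability tending to one as $n\to\infty$.

**Definition 1** (Protocol and turnover). A *protocol* chooses queries $u_1,\dots,u_T\in\mathbb R^n$. Each $u_{k+1}$ is measurable for the σ-algebra $\mathcal F_k$ generated by $v_0$, independent auxiliary randomness, and $Au_1,\dots,Au_k$. Let $\mathcal V_k=\operatorname{span}(u_1,\dots,u_k)$, with projector $P_k$ and $P_k^\perp=I-P_k$. The *cost* of a query and the *turnover* are

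$$c_k=\min_{w\in\mathcal V_{k-1}}\|u_k-w\|_0,\qquad F_k=\frac{c_1+\dots+c_k}{n},$$

where $\|\cdot\|_0$ counts nonzero coordinates. Put $\bar\delta=\delta+\sqrt{(T+\log n)/n}$.

In particular, $c_k$ is at most the number of coordinates in which $u_k$ differs from any one earlier query. Let $z_k$ be the unit vector along $P_{k-1}^\perp u_k$, or zero if that projection vanishes. The following lemma is the usual Gaussian conditioning (Bayati & Montanari, 2011; Bolthausen, 2014). It also holds when $\beta=0$.

**Lemma 1** (The unobserved block). *Given $(x,\mathcal F_k)$, the matrix $W-P_k^\perp WP_k^\perp$ is determined, and $P_k^\perp WP_k^\perp$ has the law of $P_k^\perp W'P_k^\perp$ for an independent GOE $W'$. On an extended probability space there are i.i.d. $\phi_j\sim\mathcal N(0,I/n)$ with $P_j^\perp Wz_j=P_j^\perp\phi_j$ whenever $z_j\ne0$.*

*Proof.* Given $x$, products with $A$ and products with $W$ determine each other. Argue by induction on $j$. Given $(x,\mathcal F_{j-1})$, the vector $z_j$ is fixed, and a nonzero $z_j$ reveals one column of the remaining GOE block. By orthogonal invariance that column is independent of the rest of the block, and $P_j^\perp Wz_j\sim\mathcal N(0,P_j^\perp/n)$. Add an independent $\mathcal N(0,P_j/n)$ vector to obtain $\phi_j$. If $z_j=0$, draw $\phi_j$ independently. □

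We use two standard tail bounds (Davidson & Szarek, 2001). If $W_d$ is a $d\times d$ principal block of $W$, and $\Xi$ is $n\times T$ with i.i.d. $\mathcal N(0,1/n)$ entries, then

$$\mathbb P\big(\lambda_{\max}(W_d)>2\sqrt{d/n}+u\big)\le e^{-nu^2/4},\qquad \mathbb P\big(\|\Xi\|>1+\sqrt{T/n}+u\big)\le e^{-nu^2/2}.\tag{2}$$

## 3 HOW FAST THE OVERLAP CAN GROW

**Theorem 1** (Speed limit). *For every protocol, with probability at least $1-1/n$,*

$$\|P_k\hat x\|\le\bar\delta\,\exp\{C\Gamma(1+F_k)\}\qquad\text{for all }k\le T.$$

*The same bound therefore holds for $|m(v)|$ whenever $v\in\mathcal V_k\cap[-1,1]^n$.*

Throughout this section put $y_k=P_k\hat x$ and

$$\theta=\frac1{16\beta^2},\qquad r_0=50\beta^2\bar\delta,\qquad r_*=\frac1{32\beta^3},\qquad B=384\beta^3,\qquad p=\frac{10^{-5}}{\beta^2\log(e\beta)}.$$

The theorem is trivial if $r_0>r_*$, so assume $r_0\le r_*$. Then $3\bar\delta\le\theta/2$, $T\le n$ and $pn\ge\log n$. Write $\mathbb R^S$ for the vectors supported on a set $S$.

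**Lemma 2** (Sparse directions carry little energy). *With probability at least $1-3n^{-2}$:*

*(i) $\|W\|\le3$.*

*(ii) $\|P_k^\perp Wy\|\le(1+\theta/2)\|y\|$ for all $k\le T$ and $y\in\mathcal V_k$.*

*(iii) $y^\top Wy\le\|y\|^2/(4\beta)$ for all $s<T$, all $S$ with $|S|\le pn$, and all $y\in\mathcal V_{s+1}+\mathbb R^S$ orthogonal to $\mathcal V_s$.*

*Proof.* Part (i) follows from equation 2.

For (ii), Lemma 1 gives $P_k^\perp Wy=P_k^\perp\sum_{j\le k}(z_j^\top y)\phi_j$. By equation 2, the matrix with columns $\phi_j$ has norm at most $1+3\bar\delta$, except with probability $n^{-2}$.

For (iii), fix $s$ and $S$. The admissible $y$ form an $\mathcal F_s$-measurable subspace of $\mathcal V_s^\perp$ of dimension at most $pn+1\le2pn$. By Lemma 1, the compression of $W$ to this subspace is conditionally a GOE block. Put $L=p\log(e/p)$, so that $L\le1.3\cdot10^{-4}\beta^{-2}$. By equation 2, the top eigenvalue of the block is at most $2\sqrt{2p}+4\sqrt L\le1/(4\beta)$, except with probability $e^{-4nL}$. There are at most $ne^{nL}$ pairs $(s,S)$, and $nL\ge\log n$. □

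Let $\mathbb P_0$ be the law under which $A=W$, with $(x,v_0)$ distributed as before. Let $\Lambda_k$ be the density of $\mathbb P$ with respect to $\mathbb P_0$ on $\sigma(x,\mathcal F_k)$. For $k<T$, let $Z_k$ be the squared norm of the projection of $x$ onto

$$\mathcal U_k=\mathcal V_{k+1}+A\mathcal V_k.$$

This subspace is $\mathcal F_k$-measurable and has dimension at most $2T$.

**Lemma 3** (The likelihood pays for the overlap). *With $y=y_k$ and $a=\|y\|$,*

$$\frac1n\log\Lambda_k=\frac\beta2y^\top Ay+\beta(\hat x-y)^\top Ay-\frac{\beta^2}2a^2+\frac{\beta^2}4a^4.\tag{3}$$

*With $\mathbb P$-probability at least $1-n^{-15}$, for all $k<T$,*

$$\log\Lambda_k>\Big(\frac12-\frac\theta4\Big)Z_k-\frac{n\theta r_0^2}8.\tag{4}$$

*Proof.* The full density is $\exp\{n\beta\,\hat x^\top A\hat x/2-n\beta^2/4\}$. Under $\mathbb P_0$ and given $(x,\mathcal F_k)$, the only unobserved term of $\hat x^\top A\hat x$ is $(\hat x-y)^\top A(\hat x-y)$. By Lemma 1 this term is $\mathcal N(0,2(1-a^2)^2/n)$. Integrating it gives equation 3.

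Under $\mathbb P_0$ and given $\mathcal F_k$, the $x_i$ are independent signs with means $\delta v_{0,i}$. Let $g$ be a standard Gaussian vector in $\mathcal U_k$, and put $\tau=1-\theta/2$. Hoeffding's lemma gives

$$\mathbb E_0e^{\tau Z_k/2}=\mathbb E_0\mathbb E_ge^{\sqrt\tau\,g^\top x}\le\mathbb E_0\mathbb E_ge^{\sqrt\tau\,\delta\,g^\top v_0+\tau\|g\|^2/2}\le(2/\theta)^Te^{n\delta^2/\theta}.$$

Let $E_k$ be the event that equation 4 fails at $k$. It belongs to $\sigma(x,\mathcal F_k)$, so

$$\mathbb P(E_k)=\mathbb E_0[\Lambda_k1_{E_k}]\le\exp\Big\{-\frac{n\theta r_0^2}8+T\log\frac2\theta+\frac{n\delta^2}\theta\Big\}\le n^{-16}.$$

The last step uses $n\theta r_0^2/8\ge16\beta^2(n\delta^2+T+\log n)$ and $\log(2/\theta)\le4\beta^2$. Sum over $k$. □

*Proof of Theorem 1.* Work on the events of Lemmas 2 and 3. The rest of the argument is deterministic.

*Step 1: one query.* Let $s\le k<T$, and suppose $\mathcal V_k\subset\mathcal V_{s+1}+\mathbb R^S$ with $|S|\le pn$. We claim that, for $r\in[r_0,r_*]$,

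$$\|y_s\|\le r/B\ \text{ and }\ \|y_k\|<r\quad\Longrightarrow\quad\|y_{k+1}\|<r.\tag{5}$$

Put $y=y_k$ and $a=\|y\|$. Write the projection of $\hat x$ onto $\mathcal U_k$ as $y+w$ with $w\perp\mathcal V_k$, and put $b=\|w\|$. Then $Z_k=n(a^2+b^2)$.

Since $Ay\in\mathcal U_k$, $\hat x^\top y=a^2$ and $\beta a\le\theta/2$, Lemma 2(ii) gives

$$(\hat x-y)^\top Ay=w^\top P_k^\perp Ay\le b\{(1+\theta/2)a+\beta a^2\}\le(1+\theta)ab.$$

Apply Lemma 2(iii) to $y'=y-y_s$, and Lemma 2(i) to the remaining terms:

$$y^\top Ay=y'^\top Wy'+y_s^\top W(y+y')+\beta a^4\le\frac{a^2}{4\beta}+\frac{6r^2}B+\beta a^4.$$

Since $(1+\theta)^2/(1-\theta)\le1+4\theta$, we also have

$$\beta(1+\theta)ab\le\frac{1-\theta}2b^2+\frac{\beta^2(1+4\theta)}2a^2.$$

Insert these three bounds in equation 3. The terms $\pm\beta^2a^2/2$ cancel, which is why a large $\beta$ does not help. What remains is

$$\frac1n\log\Lambda_k\le\frac{1-\theta}2b^2+\Big(\frac18+\frac18+\frac34\beta^2a^2\Big)a^2+\frac{3\beta r^2}B\le\frac{1-\theta}2(a^2+b^2)+\frac{\theta r^2}8.$$

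If $\|y_{k+1}\|\ge r$, then $Z_k\ge nr^2$. The last display then gives $\log\Lambda_k\le(\frac12-\frac\theta4)Z_k-n\theta r^2/8$, which contradicts equation 4. This proves equation 5.

*Step 2: blocks.* Split the queries into consecutive blocks. A block that starts with query $s+1$ continues through query $k$ as long as $c_{s+2}+\dots+c_k\le pn$. Within the block, $\mathcal V_k\subset\mathcal V_{s+1}+\mathbb R^S$, where $S$ is the union of the supports that attain these costs.

A new block starts only when such a sum exceeds $pn$, and these sums involve disjoint indices. Query $k$ therefore lies in a block numbered $j\le1+F_k/p$.

Apply equation 5 throughout block $j$ with $r=B^jr_0$. By induction, $\|y_k\|\le B^jr_0$ as long as $B^jr_0\le r_*$. Otherwise $\|y_k\|\le1\le B^jr_0/r_*$. In both cases

$$\|y_k\|\le1600\,\beta^5\,\bar\delta\,B^{1+F_k/p}\le\bar\delta\exp\{C\Gamma(1+F_k)\}.\qquad\square$$

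**Remark 1** (Sharpness). With a blind seed, fixed $\beta$ and $T\le n^{1-\varepsilon}$, constant overlap requires turnover at least $c\varepsilon\,\Gamma^{-1}\log n$ for large $n$. For fixed $\beta\ge3$, turnover $1+O(\beta^{-2}\log n)$ suffices, as follows.

A principal submatrix on $\lfloor9n/\beta^2\rfloor$ coordinates is a rescaled spiked Wigner matrix of strength $3+o(1)$. Its outlier tends to $10/3$, and its top eigenvector has squared cosine tending to $8/9$ with the restricted spike (Benaych-Georges & Nadakuditi, 2011). Power iteration finds this unit vector $u$ with $O(\log n)$ queries supported on those coordinates. Then $\beta|\hat x^\top u|\to\sqrt8$ and $\|Wu\|\le2+o(1)$. The final query $Au$ therefore has absolute cosine above $1/6$ with $x$.

## 4 STRICT ASCENT STALLS

The noise offers only $O(n)$ energy. A method that spends a fixed amount of it on each coordinate change runs out before the overlap has grown.

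**Theorem 2** (Strict ascent). *Let $\kappa\in(0,1]$, let $\psi:[-1,1]\to[0,1]$, and put $\Phi(v)=\frac12v^\top Av-\sum_i\psi(v_i)$. Consider any protocol with queries $w_0,\dots,w_{T-1}\in[-1,1]^n$. W.h.p., if*

$$\Phi(w_{t+1})-\Phi(w_t)\ge\kappa\,\|w_{t+1}-w_t\|_0\qquad\text{for every }t,$$

*then $\max_t|m(w_t)|\le\bar\delta\,e^{C\Gamma/\kappa}$.*

*Proof.* Assume $\|W\|\le3$, and suppose $\beta m(w_s)^2\le1$ for all $s<t$. If $t\ge1$, then $\Phi(w_{t-1})-\Phi(w_0)\le n(3+\frac12+1)$. The first and last queries cost at most $n$ each, so the turnover through $w_t$ is at most $2+5/\kappa$.

Theorem 1 gives $|m(w_t)|\le M:=\bar\delta e^{8C\Gamma/\kappa}$. If $\beta M^2\le1$, this continues by induction. Otherwise $\sqrt\beta M>1$ bounds every overlap. Enlarge $C$ to absorb the factor $\sqrt\beta$. □

For fixed $\beta$ and $\kappa$, the overlap is thus multiplied by at most a constant during any $o(n)$ steps. Even a sufficiently small constant hint $\delta$ stays small.

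**Corollary 1** (Two strict ascent methods). *The bound of Theorem 2 holds w.h.p. for the following iterations.*

*(a) The shifted power method $v_{t+1}=\operatorname{sign}((A+\gamma I)v_t)$ with fixed $\gamma>2$. Here $\kappa=\min(1,\gamma-2)$.*

*(b) Equation 1 with $\lambda\ge1$ and $\alpha\le1/(8\lambda)$, when the seed and each iterate are rounded to the nearest point of $\sigma\mathbb Z\cap[-1,1]$ and $1/\sigma$ is an integer. Here $\kappa=\sigma^2/2$.*

*Proof.* Write $\Delta=v_{t+1}-v_t$.

(a) Take $\psi=0$. The two iterates have equal norm, so

$$\Phi(v_{t+1})-\Phi(v_t)=\Delta^\top(A+\gamma I)v_t+\tfrac12\Delta^\top(A+\gamma I)\Delta.$$

The first term is nonnegative. Since $A\succeq W$, the second is at least $2(\gamma-\|W\|)\|\Delta\|_0$. W.h.p. $\|W\|\le(\gamma+2)/2$.

(b) Take $\psi(v)=\lambda^{-1}\int_0^v\operatorname{artanh}$. Then $\lambda\Phi$ is the evidence lower bound, with the diagonal of $A$ retained, up to a constant.

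Fix a coordinate, with current value $v$, field $h$ and target $u=\tanh(\lambda h)$. Because $v$ is a grid point, the rounded step $\Delta_i$ is zero or points toward $u$, and $|\Delta_i|\le2\alpha|u-v|$. Every $w$ between $v$ and $v+\Delta_i$ therefore satisfies $|u-w|\ge|\Delta_i|/(4\alpha)$. Hence

$$h\Delta_i-\psi(v+\Delta_i)+\psi(v)=\frac1\lambda\int_v^{v+\Delta_i}(\operatorname{artanh}u-\operatorname{artanh}w)\,dw\ge\frac{\Delta_i^2}{4\alpha\lambda}\ge2\Delta_i^2.$$

Sum over coordinates and add $\frac12\Delta^\top A\Delta\ge-\frac32\|\Delta\|^2$. The gain is at least $\frac12\|\Delta\|^2\ge\frac12\sigma^2\|\Delta\|_0$. □

Part (b) includes the Bayes gain for every $\beta$. Rounding is essential to it, since the bound is vacuous once $\sigma\le(\log n)^{-1/2}$.

## 5 THE INFINITE-GAIN ITERATION

At $\alpha=1$ and $\lambda=\infty$, equation 1 is the projected power method. It has no tolerance, so a coordinate whose field is nearly zero can change at almost no cost in energy. We must show that such coordinates are rare.

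**Lemma 4** (Few near-ties). *Let $T\le n^{9/10}$, and fix $D\in[n^{-1/30},1/4]$ and $d\in[1/n,D]$. Put $\ell=\log(1/D)$. For large $n$, the following holds with probability at least $1-e^{-nD^2}$. For every sign vector $v$ within distance $D\sqrt n$ of $\mathcal V_T$, the numbers $Y_i=-v_i(Av)_i$ satisfy:*

*(a) $\#\{|Y_i|\le d\}\le80\,(d/D)\,\#\{|Y_i|\le D\}+CnD^2\ell$.*

*(b) $\#\{|Y_i|\le2d\}\le\frac14\#\{Y_i>4d\}+CnD^2\ell$, provided $d\le10^{-6}D/\sqrt\ell$.*

*Proof sketch.* Consider the last time at which $v$ is farther than $D\sqrt n$ from the query span. At that time $v$ is one of $e^{CnD^2\ell}$ known candidates. Each of its fields still contains fresh Gaussian noise of size at least $D$. Small-ball estimates for that noise survive a union bound over the candidates. Appendix A gives the full proof. □

Part (a) can be iterated. Let $N(d)$ be the fraction of coordinates with $|(Av)_i|\le d$. For $D^{3/2}\le d\le D$, part (a) gives $N(d)/d\le80N(D)/D+C$. Starting from $D=1/4$, any $d\in[n^{-1/30},1/4]$ is reached in $O(1+\log\log(1/d))$ such steps. So for each such $d$, with probability at least $1-e^{-\sqrt n}$,

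$$N(d)\le Cd\log^C(1/d)\qquad\text{for every sign vector }v\in\mathcal V_T.\tag{6}$$

**Theorem 3** (Projected power method). *Let $v_{t+1}=\operatorname{sign}(Av_t)$, with $\operatorname{sign}0=1$. W.h.p., for all $t\ge1$,*

$$|m(v_t)|\le\Big(\delta+\frac{\log n}{\sqrt n}\Big)\exp\big\{C\beta\Gamma\sqrt t\,\log^C(et)\big\}.$$

*In particular, for a blind seed and fixed $\beta$ and $\varepsilon>0$, the overlap is at most $n^{-1/2+o(1)}$ for all $t\le(\log n)^{2-\varepsilon}$.*

*Proof.* The bound is trivial for $t>\log^2n$, so query only the iterates up to that time.

We use the two-step energy of Goles & Olivos (1980), $\mathcal E_s=v_{s+1}^\top Av_s/n$. It lies in $[0,4\beta]$ w.h.p. Let $I_s=\{i:v_{s+1,i}\ne v_{s-1,i}\}$. By symmetry of $A$,

$$\mathcal E_s-\mathcal E_{s-1}=\frac1n(v_{s+1}-v_{s-1})^\top Av_s=\frac2n\sum_{i\in I_s}|(Av_s)_i|.$$

The query $v_{s+1}$ costs at most $|I_s|$. Separate the coordinates with $|(Av_s)_i|\le d$ and use equation 6:

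$$\frac{|I_s|}n\le Cd\log^C(1/d)+\frac{\mathcal E_s-\mathcal E_{s-1}}{2d}.$$

The turnover through $v_t$ is therefore at most $2+Ctd\log^C(1/d)+2\beta/d$. Take $d=1/(4\sqrt t)$, take a union bound over $t$, and apply Theorem 1. □

## 6 ONE COORDINATE AT A TIME

Let $A^\circ=A-\operatorname{diag}(A)$ and $\mathcal H(v)=v^\top A^\circ v/(4n)$. Flipping coordinate $i$ of a sign vector $v$ changes $\mathcal H$ by $X_i/n$, where $X_i=-v_i(A^\circ v)_i$.

A *$\lambda$-regular chain* $w_0=v_0,w_1,\dots$ flips one coordinate per step, choosing $i$ with probability proportional to $\rho(X_i)$. Here $\rho>0$ and $\log\rho$ is $2\lambda$-Lipschitz. The accepted moves of the Gibbs and Metropolis samplers at inverse temperature $\lambda$ form such chains.

A direct implementation makes one product per flip, which is too many for Theorem 1. Most of these products are unnecessary.

**Lemma 5** (Lazy simulation). *Let $0<\lambda\le n^{1/4}$ and $\beta\le\sqrt{\log n}$. Some protocol with $T\le n^{9/10}$ can be coupled to a given $\lambda$-regular chain so that the following holds w.h.p. For every $j\le n\log n$, the state $w_j$ differs in at most $\lceil n^{1/8}\rceil$ coordinates from a queried sign vector $u_k$ with $F_k\le2+j/n$.*

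*Proof sketch.* Refresh the fields after every $\lceil n^{1/8}\rceil$ flips. In between, propose moves from the stale fields and correct them by rejection sampling. Only a fraction $n^{-1/8+o(1)}$ of the acceptance decisions need the exact field. Appendix B gives the full proof. □

**Theorem 4** (Recovery costs order $n\log n$ flips). *For a $\lambda$-regular chain with $0<\lambda\le n^{1/4}$, w.h.p., for all $j\ge0$,*

$$|m(w_j)|\le(\delta+n^{-1/20})\exp\{C\Gamma(1+j/n)\}.$$

*Proof.* The bound is trivial if $j>n\log n$ or $\beta>\sqrt{\log n}$. Otherwise combine Lemma 5 with Theorem 1. Here $\bar\delta\le\delta+2n^{-1/20}$ and $|m(w_j)-m(u_k)|\le2\lceil n^{1/8}\rceil/n$. □

*Randomized greedy search* with tolerance $\kappa$ is the chain with $\rho(X)=e^{2\lambda X}$, stopped at the first state with $\max_iX_i\le\kappa$. Each step takes, with overwhelming probability, a move within $\lambda^{-1}\log^2n$ of the best one.

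**Corollary 2** (Greedy search halts without the signal). *Let $\kappa\in(0,1]$ and $\log^3n\le\lambda\le n^{1/4}$. W.h.p., every state of randomized greedy search satisfies*

$$|m|\le(\delta+n^{-1/20})\,e^{C\Gamma/\kappa}.$$

*If the seed is blind and $\Gamma\le c\kappa\log n$, then w.h.p. the search halts within $4n/\kappa$ flips, with overlap at most $n^{-1/40}$.*

*Proof.* The first bound is trivial for $\kappa<1/\log n$, so assume $\kappa\ge1/\log n$. Put $j_*=\lceil4n/\kappa\rceil$.

Before the search halts, each step selects a move with $X_i\le\kappa/2$ with probability at most $ne^{-\lambda\kappa}$. So w.h.p. each of the first $j_*$ flips, if it is made, raises $\mathcal H$ by at least $\kappa/(2n)$.

Let $M$ be the bound of Theorem 4 at $j_*$. If $\beta M^2>1$, then $\sqrt\beta M$ bounds every overlap. If $\beta M^2\le1$ and the search made $j_*$ flips, then on the event $\|W\|\le3$ we would have

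$$2\le\mathcal H(w_{j_*})-\mathcal H(w_0)\le\frac{6+\beta M^2}4\le\frac74.$$

So the search halts earlier, and $M$ bounds every overlap. The hypotheses of the last claim put us in this second case. □

The Gibbs sampler resamples each coordinate at rate one, so $\rho(X)=(1+e^{-2\lambda X})^{-1}$ is its flip rate and one unit of time is one sweep. Its drift is $\tanh(\lambda A^\circ v)-v$, which makes it the sampled counterpart of equation 1.

**Theorem 5** (The cold Gibbs sampler). *Let $C\le\lambda\le n^{1/4}$. W.h.p., the state $v(t)$ of the Gibbs sampler started at $v_0$ satisfies, for all $t\ge1$,*

$$|m(v(t))|\le(\delta+n^{-1/20})\exp\Big\{C\Gamma\Big(\beta\,t^{1/3}\log^2(et)+\frac{t\log^4\lambda}{\lambda^2}\Big)\Big\}.$$

*Proof sketch.* By Lemma 4(b), near-ties are outnumbered by moves that gain at least $d$, apart from a fraction $Cd^2\log^2(1/d)$ of the coordinates. The number of flips per coordinate is then at most $C\beta/d+Ctd^2\log^2(1/d)$. Optimize over $d\ge\lambda^{-1}\log\lambda$ and apply Theorem 4. Appendix C gives the full proof. □

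Fix $\beta$ and take a blind seed. If $\lambda\to\infty$, however slowly, and $\lambda\le n^{1/4}$, the sampler does not recover in $O(\log n)$ sweeps. If also $\lambda\ge\log n$, it needs $(\log n)^{3-o(1)}$ sweeps.

## 7 DISCUSSION

Among algorithms with $n^{1-\varepsilon}$ products, escape from a blind seed requires the average coordinate to change order $\log n$ times. Power iteration pays this price by changing every coordinate at every step. A discrete ascent method pays for its changes in energy, of which the noise holds a bounded amount per coordinate. Strict ascent therefore stalls, and ascent without a tolerance can continue only by slowing down. For the methods in Table 1, no constant signal strength gives recovery from a blind seed in $O(\log n)$ steps or sweeps.

The results have three limits. Theorems 3 and 5 prove polylogarithmic delays and leave open whether those dynamics recover later. The single-flip results need $\lambda\le n^{1/4}$, so they exclude exactly deterministic greedy search. Finally, equation 1 at finite gain in exact arithmetic changes every coordinate at every step, and Theorem 1 then gives only a logarithmic lower bound.

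## A PROOF OF LEMMA 4

*Step 1: the candidates.* Let $\mathcal C_k$ be the set of sign vectors with

$$\operatorname{dist}(v,\mathcal V_{k+1})\le D\sqrt n<\operatorname{dist}(v,\mathcal V_k).$$

This set is $\mathcal F_k$-measurable. Every vector in the lemma belongs to some $\mathcal C_k$ with $0\le k<T$.

Take a $D\sqrt n$-net of the ball of radius $\sqrt n$ in $\mathcal V_{k+1}$, of size at most $(3/D)^T$. Each $v\in\mathcal C_k$ is within $2D\sqrt n$ of a net point, so it differs from the sign of that point in at most $4D^2n$ coordinates. Since $T\log n\le nD^2$ for large $n$, we get $|\mathcal C_k|\le e^{CnD^2\ell}$.

*Step 2: reduction to independent fields.* Condition on $(x,\mathcal F_k)$ and fix $v\in\mathcal C_k$. Put $w=P_k^\perp v$, $\hat w=w/\|w\|$ and $s=\|w\|/\sqrt n\in(D,1]$. By Lemma 1, in law,

$$Av=\mu+sg+\xi,\qquad\xi=s\{(\sqrt2-1)\hat w\hat w^\top-P_k\}g,$$

where $\mu$ is fixed and $g\sim\mathcal N(0,I_n)$.

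The vector $\xi$ lies in a fixed subspace of dimension at most $T$, and $\|\xi\|\le n$ except with probability $e^{-n^2/4}$. Cover this ball by an $n^{-2}$-net of size at most $(3n^3)^T\le e^{CnD^2}$. For each fixed net point $\xi'$, the variables

$$Y_i'=-v_i(\mu_i+sg_i+\xi_i')$$

are independent Gaussians of variance $s^2$. For some net point, $\max_i|Y_i-Y_i'|\le n^{-2}\le d$.

*Step 3: one coordinate.* Let $Y'\sim\mathcal N(\nu,s^2)$, with density $f$.

For (a), we may assume $\gamma:=80d/D\le1$. Put $I=[-2d,2d]$ and $J=\{u:2d<|u|\le D/2\}$. By symmetry take $\nu\ge0$. Then $f(u)/f(u')\le e^{1/8}$ for $u\in I$ and $u'\in(2d,D/2]$. Hence $\mathbb P(Y'\in I)\le\frac\gamma4\mathbb P(Y'\in J)$.

For (b), put $\gamma=1/4$, $I=[-3d,3d]$ and $J=(5d,\infty)$. If $\nu\le-3s\sqrt\ell$, then $\mathbb P(Y'\in I)\le e^{-2\ell}=D^2$. Otherwise, for $u\in I$ and $u'\in(5d,5d+s/\sqrt\ell]$,

$$\log\frac{f(u)}{f(u')}=\frac{(u'-u)(u'+u-2\nu)}{2s^2}\le8.$$

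This gives $\mathbb P(Y'\in I)\le6e^8(d\sqrt\ell/s)\,\mathbb P(Y'\in J)\le\frac1{16}\mathbb P(Y'\in J)$.

In both parts, $I$ and $J$ are disjoint and $\mathbb P(Y'\in I)\le\frac\gamma4\mathbb P(Y'\in J)+D^2$.

*Step 4: the union bound.* Step 3 gives

$$\mathbb E\exp\{1_I(Y')-\gamma1_J(Y')\}\le1+2\,\mathbb P(Y'\in I)-\tfrac\gamma2\,\mathbb P(Y'\in J)\le e^{2D^2}.$$

By independence, $\#\{Y_i'\in I\}>\gamma\,\#\{Y_i'\in J\}+u$ has probability at most $e^{2nD^2-u}$. Take $u=C'nD^2\ell$ with $C'$ large, and sum over net points, candidates and $k$.

At the approximating net point, every index counted on the left of (a) or (b) has $Y_i'\in I$. Every index with $Y_i'\in J$ is counted on the right. □

## B PROOF OF LEMMA 5

Put $b=\lceil n^{1/8}\rceil$, $K=\lfloor n\log n\rfloor$ and $\zeta=5(2b+1)\sqrt{\log n/n}$. W.h.p., $\max_{ij}|A_{ij}|\le5\sqrt{\log n/n}$.

The protocol queries its current state at the start and after every $b$ flips. Let $w$ be the current state and $\tilde w$ the last queried state. The stale gains $\tilde X_i=-w_i(A\tilde w)_i$ are known, and on the event above $|X_i-\tilde X_i|\le\zeta$.

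Propose $i$ with probability proportional to $\rho(\tilde X_i)$, draw $U$ uniform on $[0,1]$, and accept if

$$U\le e^{-2\lambda\zeta}\rho(X_i)/\rho(\tilde X_i).$$

On the same event the right side lies in $[e^{-4\lambda\zeta},1]$, so accepted moves have exactly the law of the chain. If $U\le e^{-4\lambda\zeta}$, the protocol accepts without a query. This is the classical squeeze step of rejection sampling. Otherwise it queries the $i$th coordinate vector, at cost at most one, and computes $X_i$ from that column of $A$.

Among the first $2K$ proposals, the expected number with $U>e^{-4\lambda\zeta}$ is at most $8K\lambda\zeta=O(n^{7/8}\log^{3/2}n)$. So w.h.p. there are fewer than $n^{9/10}/2$ of them, and $K$ moves are accepted within $2K$ proposals. There are at most $1+K/b$ state queries. Halting the protocol after $\lfloor n^{9/10}\rfloor$ queries therefore changes nothing w.h.p. Unused queries are set to zero.

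Let $u_k$ be the last state query at or before flip $j$. It differs from $w_j$ in at most $b$ coordinates. The first query costs $n$, later state queries up to $u_k$ cost at most $j$ in total, and column queries cost at most $n^{9/10}$ in total. Hence $F_k\le2+j/n$. □

## C PROOF OF THEOREM 5

We may assume $\beta\le\sqrt{\log n}$ and $t\le\log^3n$, since the bound is otherwise trivial. Let $J_t$ be the number of flips by time $t$. It is nondecreasing, so it suffices to bound it for integer $t$.

*Step 1: near-ties.* For a small absolute constant $d_0$, put

$$d=\min\big\{d_0,\max(t^{-1/3},\lambda^{-1}\log\lambda)\big\},\qquad D=10^6d\sqrt{\log(1/d)},\qquad\eta=Cd^2\log^2(1/d).$$

Since $\lambda\ge C$, we have $d\ge\lambda^{-1}\log\lambda$. Hence $2\lambda d\ge1$ and $e^{-2\lambda d}\le d^2\le\eta$.

Apply Lemma 4(b) to the protocol of Lemma 5. W.h.p. $|X_i-Y_i|=|A_{ii}|\le d$ for all $i$. So w.h.p., simultaneously for all our values of $t$, every state $w_j$ with $j\le n\log n$ satisfies

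$$N_0\le\tfrac14N_++\eta n,\qquad\text{where } N_0=\#\{|X_i|\le d\},\quad N_+=\#\{X_i>d\}.$$

*Step 2: flips cost energy.* Let $R=\sum_i\rho(X_i)$ and $G=\sum_iX_i\rho(X_i)$. If $X>d$, then $\rho(X)\ge\frac12$. If $X<-d$, then $\rho(X)\le\eta$ and $|X|\rho(X)\le d\eta$. Therefore

$$R\le\tfrac54N_++2\eta n,\qquad G\ge\tfrac d2N_+-dN_0-d\eta n\ge\tfrac d4N_+-2d\eta n.$$

Combining the two gives $R\le5G/d+12\eta n$.

*Step 3: integration.* Condition on $A$, with $\|W\|\le3$ and $\|A^\circ\|\le5\beta$. The processes

$$\frac{J_t}n-\frac1n\int_0^tR\,ds\qquad\text{and}\qquad\mathcal H(v(t))-\mathcal H(v_0)-\frac1n\int_0^tG\,ds$$

are martingales, with variances at most $t/n$ and $25\beta^2t/n$. By Doob's inequality, w.h.p. both are $o(1)$ uniformly for $t\le1+\log^3n$. The total increase of $\mathcal H$ is at most $(6+\beta)/4\le2\beta$.

Let $\tau$ be the time of flip number $\lfloor n\log n\rfloor$. Step 2 now gives

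$$\frac{J_{t\wedge\tau}}n\le\frac{11\beta}d+12\eta t\le C\Big(\beta\,t^{1/3}\log^2(et)+\frac{t\log^4\lambda}{\lambda^2}\Big).$$

If $\tau\le t$, the right side is at least $\log n-1$ and the claimed bound is trivial. Otherwise apply Theorem 4 with $j=J_t$. □
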